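# The Optimal Robustified Intensity for Certifying the Privacy of Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Fu, Wang and Tao bound the privacy loss of adversarial training by its *robustified intensity*, a fourth-power mean of gradient-norm ratios observed during training. These ratios are random, so the bound is a privacy odometer. Unlike standard odometers, it has no preset scale. This paper determines how far such a bound can be improved. (1) Among all symmetric, monotone and homogeneous means there is a smallest valid one, up to a universal constant and simultaneously for every gradient sequence. It adds a small Lebesgue norm to the advanced composition bound, and it reduces the worst-case overhead over $T$ iterations from $T^{1/4}$ to $\sqrt{\log T}$. (2) With a $p$-th power mean, a bound of nominal level $\delta$ has worst-case level $1$ for $p\le2$ and $\Theta(\delta(\log\frac1\delta)^{(3-p)/(2p-2)})$ for $p>2$. For small $\delta$, the exponent $4$ can be lowered to any number above $3$, but not to $3$. The lower bounds hold for adversarial training of a smooth one-parameter model, even when only the final model and its reported privacy loss are released.

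**Keywords:** adversarial training, robustified intensity, privacy odometer, self-normalized martingale.

## 1 Introduction

Adversarial training fits a parameter $\theta$ to $N$ examples by applying a gradient method to

$$\hat{\mathcal R}^A_S(\theta)=\frac1N\sum_{i=1}^N\max_{\|x'-x_i\|\le\rho}\ell(\theta,x',y_i).$$

He, Fu, Wang and Tao [10] measure its $t$-th iteration by a ratio $I_t$. The numerator is the largest adversarial gradient norm. The denominator, $L_t^{\rm ERM}$, is the largest gradient norm in empirical risk minimization (ERM). Under Laplacian gradient noise of scale $b$, the iteration has privacy cost $\varepsilon_t=2L_t^{\rm ERM}I_t/(Nb)$. With $\lambda=\sqrt{2\log(1/\delta)}$, their Theorems 5.1 and 5.2 report the total costs

$$\lambda\Big(\sum_t\varepsilon_t^2\Big)^{1/2}+\sum_t\varepsilon_t\tanh\frac{\varepsilon_t}2,\tag{1}$$

$$\lambda\frac{2\sqrt T}{Nb}\Big(\frac1T\sum_t(L_t^{\rm ERM})^4\Big)^{1/4}\Big(\frac1T\sum_tI_t^4\Big)^{1/4}+\sum_t\varepsilon_t\tanh\frac{\varepsilon_t}2.\tag{2}$$

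They write the last sum in (2) as $\mathcal O(1/N^2)$. The fourth-power mean of the $I_t$ is their robustified intensity. Its exponent comes from applying the Cauchy–Schwarz inequality to (1).

Both bounds follow from advanced composition when the $\varepsilon_t$ are fixed beforehand. However, $I_t$ is evaluated at a random iterate, and (1) is known to fail for adaptive costs [17]. So *is (2) valid, and how much smaller can the mean be made?* Our answer is as follows.

> *The fourth-power mean is valid for small $\delta$. The critical exponent is three, and the best mean is not a power mean.*

We first consider all symmetric, monotone and homogeneous means. We give one that is valid, and prove that no valid one beats it by more than a universal factor at any positive gradient sequence. The lower bound uses a training run that makes nested attempts to leak information and enlarges its gradients after each failure.

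We then turn to power means. Here the problem reduces to finding the largest possible tail of an Itô integral divided by the $L^p$ norm of its integrand. We compute this tail asymptotically, including its constant.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 introduces the means. Section 5 states the results, Section 6 proves them, and Section 7 concludes.

## 2 Background

**Robustness and privacy.** Song et al. [18] observed that adversarial training helps membership inference. Ghazi et al. [8] showed that halfspaces are harder to learn privately and robustly than under either requirement alone. Our question concerns the privacy that can be certified from the gradient norms of one run. Other gradient-dependent accounting appears in [5, 20].

**Privacy odometers.** Rogers et al. [17] introduced odometers, which bound the privacy loss in terms of adaptively chosen costs. They proved that odometers must sometimes lose an iterated logarithm against advanced composition [4, 12]. Lécuyer [13] gave Rényi odometers, and Whitehouse et al. [21] gave tighter high-probability ones. The latter are functions of $v=\sum_t\varepsilon_t^2$. They are tuned to a scale of $v$ and deteriorate away from it. We fix the horizon instead, and use the way $v$ is spread over the iterations. Output-dependent guarantees are also called *ex-post* guarantees [7, 14].

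**Self-normalized martingales.** Mixture and stitching bounds [3, 11, 16] also contain a scale parameter. Chen et al. [2] recently removed it in dimension one, at a cost of order $\log T$ in the squared self-normalized sum. That cost is the worst case of our Theorem 5.1, and Theorems 5.1 and 5.2 give the optimal cost for each distribution of step sizes. We know of no earlier version of this characterization or of the tail in Theorem 5.4.

**Borrowed tools.** We use Robbins' normal mixture [16], the reduction to randomized response [12], and Skorokhod embedding. Nonconvex losses that store the training history in the last iterate appear in [1, 19]. Erasing past failures by raising the stakes is the classical doubling strategy.

## 3 Notations

Let $\ell^A(\theta,x,y)=\max_{\|x'-x\|\le\rho}\ell(\theta,x',y)$. We assume that $L^A(\theta)=\sup_{(x,y)\in\mathcal Z}\|\nabla_\theta\ell^A(\theta,x,y)\|$ exists and is finite. We take the noise model of [10] as given.

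**Assumption 3.1 (Laplacian gradient noise).** From a fixed $\theta_1$, training runs

$$\theta_{t+1}=\theta_t-\eta_t\big(\nabla\hat{\mathcal R}^A_S(\theta_t)+\xi_t\big),\qquad t=1,\dots,T,$$

where the $\xi_t$ are independent with density proportional to $e^{-\|\xi\|/b}$.

The reference norms $L_t^{\rm ERM}$ are treated as fixed positive numbers. Thus $I_t=L^A(\theta_t)/L_t^{\rm ERM}$ and $\varepsilon_t=2L^A(\theta_t)/(Nb)$ are known before step $t$.

Let $P$ and $Q$ be the laws of the trajectory on samples $S$ and $S'$ that differ in one example. Let $P_t,Q_t$ be the conditional laws of $\theta_{t+1}$. The privacy loss is $\Lambda=\sum_t\Lambda_t$, where $\Lambda_t=\log(dP_t/dQ_t)$. The triangle inequality gives $|\Lambda_t|\le\varepsilon_t$. Hence, for $\varepsilon_t>0$,

$$P_t=\frac{e^{\varepsilon_t}K_++K_-}{e^{\varepsilon_t}+1},\qquad Q_t=\frac{K_++e^{\varepsilon_t}K_-}{e^{\varepsilon_t}+1},\tag{3}$$

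where $K_+=(e^{\varepsilon_t}P_t-Q_t)/(e^{\varepsilon_t}-1)$ and $K_-=(e^{\varepsilon_t}Q_t-P_t)/(e^{\varepsilon_t}-1)$ are probability measures. By data processing, $\mathbb E_{P_t}\Lambda_t\le\varepsilon_t\tanh(\varepsilon_t/2)$.

A reported loss $\hat\varepsilon$ is a function of the trajectory. Its *failure level* is the left side of

$$\sup_E\big\{P(E)-\mathbb E_Q[e^{\hat\varepsilon}\mathbf 1_E]\big\}\ \le\ P(\Lambda>\hat\varepsilon).\tag{4}$$

For constant $\hat\varepsilon$, failure level at most $\delta$ on all neighboring pairs is exactly $(\hat\varepsilon,\delta)$-differential privacy. Odometers control the right side of (4), so our lower bounds apply to them too.

Finally, $B$ is a Brownian motion, and $c,C$ are positive universal constants that may change from line to line.

## 4 Measurement of robustness

This section places (1) and (2) in a common family.

### 4.1 Intensity profiles and means

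**Definition 4.1 (Intensity profile).** A *schedule* is a partition of $[0,1]$ into intervals of lengths $d_1,\dots,d_T>0$, fixed before training. The *profile* of a run is the step function $\sigma$ equal to $\sigma_t=\varepsilon_t/\sqrt{d_t}$ on the $t$-th interval. Its decreasing rearrangement is denoted by $\sigma^*$.

**Definition 4.2 (Mean).** A *mean* is a map $J$ from nonnegative step functions on $[0,1]$ to $[0,\infty)$ such that $J(a\sigma)=aJ(\sigma)$ for $a>0$, and $J(\sigma)\le J(\tilde\sigma)$ whenever $\sigma^*\le\tilde\sigma^*$. It reports

$$\hat\varepsilon=J(\sigma)+\sum_t\varepsilon_t\tanh(\varepsilon_t/2).\tag{5}$$

Since $\|\sigma\|_2^2=\sum_t\varepsilon_t^2$, the mean $\lambda\|\cdot\|_2$ reports (1). For $p>2$, let $r=2p/(p-2)$ and $d_t\propto(L_t^{\rm ERM})^r$. Then

$$\|\sigma\|_p=\frac{2\sqrt T}{Nb}\Big(\frac1T\sum_t(L_t^{\rm ERM})^r\Big)^{1/r}\Big(\frac1T\sum_tI_t^p\Big)^{1/p},$$

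so $\lambda\|\cdot\|_4$ reports (2). Quantiles, trimmed means and Orlicz norms are also means.

**Definition 4.3 (Worst-case failure level).** $\Delta(J)$ is the supremum of the failure level of (5) over all training problems, horizons, schedules and neighboring samples. $\Delta^\circ(J)\le\Delta(J)$ is the same supremum under three restrictions:

- $\theta\in\mathbb R$ and the loss is $C^\infty$;
- the schedule is uniform and $L_t^{\rm ERM}=1$ on every ERM trajectory;
- the event $E$ in (4) depends only on $(\theta_{T+1},\hat\varepsilon)$.

### 4.2 Which mean should replace the fourth-power mean?

**Definition 4.4 (Small Lebesgue intensity).** Put

$$\Omega(h)=\Big(\int_0^h\sigma^{*}(t)^2\,dt\Big)^{1/2},\qquad\|\sigma\|_\star=\int_0^\infty\Omega(e^{-u^2})\,du.$$

This is an equivalent norm on the small Lebesgue space $L^{(2}$ [6]. It can be computed by sorting the $\sigma_t$. Monotonicity of $\sigma^*$ and Hölder's inequality give $\sqrt h\|\sigma\|_2\le\Omega(h)\le h^{1/2-1/p}\|\sigma\|_p$. Therefore

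$$\|\sigma\|_2\le\|\sigma\|_\star\le\sqrt{\frac{\pi p}{2(p-2)}}\,\|\sigma\|_p\qquad(p>2).$$

For the uniform schedule, $\Omega(h)\le\min\{1,\sqrt{Th}\}\|\sigma\|_2$, and so $\|\sigma\|_\star\le(\sqrt{\log T}+2)\|\sigma\|_2$.

## 5 Privacy-robustness trade-off

### 5.1 What is the smallest valid mean?

**Theorem 5.1 (A scale-free privacy bound).** Let $\delta\in(0,1/4]$ and $\zeta\in(0,1]$. For a universal constant $C$, the mean

$$J(\sigma)=(1+\zeta)\sqrt{2\log(1/\delta)}\,\|\sigma\|_2+\frac C\zeta\|\sigma\|_\star$$

always satisfies $P(\Lambda>\hat\varepsilon)\le\delta$. In particular, $\Delta(J)\le\delta$.

**Theorem 5.2 (Lower bound for every mean).** Suppose a mean satisfies $\Delta^\circ(J)\le\delta\le1/4$. Then, for every strictly positive step function $\sigma$,

$$J(\sigma)\ge c\Big(\sqrt{\log(1/\delta)}\,\|\sigma\|_2+\|\sigma\|_\star\Big).$$

Moreover, $J(\sigma)\ge z_\delta\|\sigma\|_2$, where $z_\delta\sim\sqrt{2\log(1/\delta)}$ is the upper $\delta$-quantile of the standard normal law.

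**Remark 5.1.** The lower bound holds profile by profile. A mean cannot gain more than a constant factor on one profile by sacrificing all the others. As in [10], the same mean is used for every horizon.

### 5.2 How far can the exponent be lowered?

**Theorem 5.3 (Critical exponent).** Let $1\le p<\infty$ and $J=\sqrt{2\log(1/\delta)}\,\|\cdot\|_p$.

1. If $p\le2$, then $\Delta^\circ(J)=1$ for every $\delta\in(0,1)$.
2. If $p>2$, then $\Delta^\circ(J)$ and $\Delta(J)$ are both $\Theta_p\big(\delta\,(\log\frac1\delta)^{(3-p)/(2p-2)}\big)$ as $\delta\to0$.
3. If $p>3$, then $\Delta(J)\le\delta$ for all sufficiently small $\delta$. If $p\le3$, then $\Delta^\circ(J)>\delta$ for all sufficiently small $\delta$.

**Remark 5.2.** Part 1 is the iterated-logarithm obstruction of [17], realized here by adversarial training. In part 3 we do not quantify how small $\delta$ must be. For every $\delta$, our proof shows that (2) has failure level at most $e^4(3+12\log\frac1\delta)^{1/6}\delta$.

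**Remark 5.3.** The upper bounds use only that step $t$ is conditionally $\varepsilon_t$-differentially private. They therefore apply to every fully adaptive composition of $T$ purely private mechanisms.

### 5.3 Proof skeleton

A *control* is a nonnegative process on $[0,1]$ that is progressively measurable in the filtration of $B$. It is *elementary* if, for some $m$, it equals $g_j(Y_1,\dots,Y_{j-1})$ on $(\frac{j-1}m,\frac jm]$. Here $Y_i=B_{i/m}-B_{(i-1)/m}$, and each $g_j$ is bounded, bounded away from zero, and continuous almost everywhere.

All our lower bounds pass through the first lemma.

**Lemma 5.1 (Realization).** For every mean $J$ and elementary control $\sigma$,

$$\Delta^\circ(J)\ge\mathbb P\Big(\int_0^1\sigma\,dB>J(\sigma)\Big).$$

For power means there is a converse. Taking the supremum over controls with $\|\sigma\|_{\max(p,2)}<\infty$ almost surely, define

$$F_p(\lambda)=\sup_\sigma\mathbb P\Big(\int_0^1\sigma\,dB>\lambda\|\sigma\|_p\Big).$$

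**Lemma 5.2 (Embedding).** For all $\lambda>0$,

$$F_p(\lambda)\le\Delta^\circ(\lambda\|\cdot\|_p)\le\Delta(\lambda\|\cdot\|_p)\le e^2F_p(\lambda).$$

For $p>2$, write

$$q=\frac p{p-1},\qquad\nu=1-\frac2p,\qquad\beta=\frac1{2(p-1)}.$$

Let $u$ solve $u'+u^2=(zu)^{2/p}$, with $u(0)=0$ and $u>0$ on $(0,\infty)$. Put

$$\varphi(z)=\exp\int_0^{z_+}u,\qquad f(y)=\varphi\big((qy)^{1/q}\big),\qquad K_p=\lim_{y\to\infty}\frac{y^{-\beta}e^y}{f(y)}.$$

Lemma 6.1 shows that these are well defined and that $\beta^{-\beta}\le K_p<\infty$.

**Theorem 5.4 (Self-normalized Itô integrals).** For $p>2$, as $\lambda\to\infty$,

$$F_p(\lambda)\sim C_p\,\lambda^{\frac{3-p}{p-1}}e^{-\lambda^2/2},\qquad C_p=\frac{2^{1-q/2}K_p}{q^\beta\,\Gamma(q/2)}.$$

In addition, $F_p(\lambda)\le e^{1/\nu}(3+6\lambda^2)^\beta e^{-\lambda^2/2}$ for every $\lambda>0$.

A constant control gives a tail of order $\lambda^{-1}e^{-\lambda^2/2}$. Adapting near time $0$ gains a factor $\lambda^{1/(p-1)}$, and adapting near time $1$ gains the same factor again. The two gains cancel $\lambda^{-1}$ exactly at $p=3$.

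*Proof of Theorem 5.3.* Let $p\le2$. Take $\sigma=1$ until the first $t\in[t_0,1]$ with $B_t\ge2\lambda\sqrt t$, and $\sigma=0$ afterwards. By the law of the iterated logarithm at zero, such a time exists with probability tending to $1$ as $t_0\to0$. Since $\|\sigma\|_p\le\|\sigma\|_2$, we get $F_p(\lambda)=1$. Lemma 5.2 gives part 1.

Lemma 5.2 and Theorem 5.4 give part 2, and hence part 3 for $p\ne3$. For $p=3$ we have $K_3\ge4^{1/4}$, so

$$\liminf_{\delta\to0}\frac{\Delta^\circ(J)}\delta\ge C_3\ge\frac{(16/3)^{1/4}}{\Gamma(3/4)}>1.2.\qquad\square$$

### 5.4 Tightness of the existing bounds

**Dependence on the horizon.** Take the uniform schedule. Suppose that $k$ iterations have the same cost and the others are negligible. The first term of (2) is then of order $\sqrt{\log(1/\delta)}\,(T/k)^{1/4}\|\sigma\|_2$. By Theorems 5.1 and 5.2, the optimal order is $\sqrt{\log(1/\delta)+\log(T/k)}\,\|\sigma\|_2$.

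**Dependence on the confidence.** For each fixed profile, the correction in Theorem 5.1 does not grow as $\delta\to0$. The bound thus recovers the leading constant of advanced composition up to the factor $1+\zeta$.

**Comparison with odometers.** When $\|\sigma\|_\star=\mathcal O(\|\sigma\|_2)$, Theorem 5.1 pays neither the scale-dependent logarithms of [17, 21] nor the $\log T$ of [2]. On concentrated profiles, an odometer tuned to the correct scale can be smaller. Theorem 5.2 shows that such a gain is unavailable to any mean.

## 6 Proofs

### 6.1 Proof of Lemma 5.1

Let $\pi=\mathbb P(\int\sigma\,dB>J(\sigma))$ and fix $\zeta\in(0,1)$. We first imitate the control with random signs, and then build a loss whose training run produces those signs.

**Step 1: the signs.** Fix $A>0$ and a multiple $T$ of $m$. Cut $\{1,\dots,T\}$ into $m$ equal consecutive blocks. For $t$ in block $j$, define recursively

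$$r_t=\frac{A\,g_j(Y_1,\dots,Y_{j-1})}{\sqrt T},\qquad Y_j=\frac1{\sqrt T}\sum_{t\in\text{block }j}\Big(s_t-\tanh\frac{r_t}2\Big).$$

The sign $s_t\in\{\pm1\}$ has conditional mean $\tanh(r_t/2)$ under a law $P^\circ$, and $-\tanh(r_t/2)$ under a law $Q^\circ$. Their log-likelihood ratio is $\Lambda^\circ=\sum_tr_ts_t$. Put $\tilde r_t=2\log\frac{1+e^{r_t}}2$. Let $U(s)$ be the value of (5) for $\varepsilon_t=\tilde r_t$ and the uniform schedule.

As $T\to\infty$, we have $\tilde r_t/r_t\to1$ uniformly. Multiplying the values of a profile by factors $1+o(1)$ multiplies any mean by $1+o(1)$. Hence $J$ is continuous on positive profiles with $m$ equal steps, and

$$\Lambda^\circ-U=A\Big(\sum_jg_jY_j-J(g_1,\dots,g_m)\Big)+o(1).$$

Under $P^\circ$, the conditional law of $Y_j$ given the earlier blocks tends uniformly to $\mathcal N(0,1/m)$, by the Berry–Esseen theorem. So $\Lambda^\circ-U$ converges in law to $A(\int\sigma\,dB-J(\sigma))$. Choose $A$, and then $T$, so large that the set $\mathcal G=\{s:\Lambda^\circ-U>1+\log(1/\zeta)\}$ satisfies $P^\circ(\mathcal G)\ge\pi-\zeta$. By the definition of $\mathcal G$,

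$$\sum_{s\in\mathcal G}e^{U(s)+1}Q^\circ(s)\le\zeta.\tag{6}$$

**Step 2: the loss.** Fix $R>1$. For each sign word $v$ of length less than $T$, let $\tilde r(v)$ be the next value of $\tilde r_t$, and pick a center $c_v\in\mathbb R$. Keep the centers and $\theta_1$ at mutual distance at least $3R$. Define disjoint cells

$$\mathcal C_\emptyset=[\theta_1-1,\theta_1+1],\qquad\mathcal C_{v+}=c_v+[1/R,R],\qquad\mathcal C_{v-}=c_v-[1/R,R].$$

Let $N$ be odd. For $y=\pm1$, choose a smooth compactly supported function $H_y$ such that, near each $\mathcal C_v$ with $|v|<T$,

$$\theta+H_y(\theta)=\tfrac12(\theta-c_v)^2-\tfrac12yN\tilde r(v)\,\theta.$$

Take $\mathcal Z=\{0\}\times\{\pm1\}$, a constant $D>\max_y\|H_y\|_\infty$, and

$$\ell(\theta,x,y)=\theta+\frac x\rho\big(H_y(\theta)+D\big).$$

The clean gradient is identically $1$. The worst perturbation is $x'=\rho$, so $\ell^A=\theta+H_y(\theta)+D$.

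Let the labels sum to $1$ in $S$ and to $-1$ in its neighbor $S'$, and set $b=\eta_t=1$. If $\theta_t\in\mathcal C_v$, then

$$\theta_{t+1}=c_v\pm\tfrac12\tilde r(v)-\xi_t,\qquad\varepsilon_t=\tilde r(v)+\frac{2|\theta_t-c_v|}N,$$

with the plus sign on $S$ and the minus sign on $S'$. Since $1-\frac12e^{-\tilde r/2}=e^r/(1+e^r)$, the sign of $\theta_{t+1}-c_v$ has exactly the law required in Step 1.

Outside an event whose probability is $o(1)$ as $R\to\infty$, uniformly in $N$, the run visits the cells indexed by its successive sign words. Given $R$, choose $N$ so large that $\hat\varepsilon\le U(s)+1$ on all such runs. Put

$$E=\bigcup_{s\in\mathcal G}\{\theta_{T+1}\in\mathcal C_s,\ \hat\varepsilon\le U(s)+1\}.$$

Then $P(E)\ge\pi-\zeta-o(1)$, while (6) gives $\mathbb E_Q[e^{\hat\varepsilon}\mathbf 1_E]\le\zeta+o(1)$. Let $R\to\infty$ and then $\zeta\to0$. $\square$

### 6.2 Proof of Theorem 5.1

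Write $a=\log(1/\delta)$ and $D_t=\Lambda_t-\mathbb E_{P_t}\Lambda_t$. It suffices to show that $\sum_tD_t\le J(\sigma)$ with probability at least $1-\delta$.

By Hoeffding's lemma, $\mathbb E_{P_t}e^{uD_t}\le e^{u^2\varepsilon_t^2/2}$. Let $M_t$ and $V_t$ be the partial sums of $D_t$ and $\varepsilon_t^2$ over a predictable set of steps. Averaging $e^{uM_t-u^2V_t/2}$ over $u\sim\mathcal N(0,1/v)$ and applying Ville's inequality gives the normal mixture bound

$$P\Big(\exists t:\ M_t^2>(V_t+v)\big(2y+\log(1+V_t/v)\big)\Big)\le e^{-y}.\tag{7}$$

**Step 1: all scales share one unit of time.** For $i\in\mathbb Z$, define windows $W_{i,0}=(0,2^i]$ and $W_{i,w}=(2^{i-w},2^i]$ for integers $w\ge1$. Let $M^{i,w},V^{i,w}$ be the sums over the steps with $\sigma_t\in W_{i,w}$. Then $V_T^{i,w}\le4^i$. Moreover, for each $w$,

$$\sum_i4^{-i}V_T^{i,w}\le\sum_td_t\sigma_t^2\sum_{i:\,2^i\ge\sigma_t>0}4^{-i}\le\frac43.$$

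For $n\ge1$, let $t_n=t_n(i,w)$ be the first step with $V_t^{i,w}>4^i2^{-n}$. This time is predictable. For fixed $w$ and $n$, it exists for at most $\frac432^n$ values of $i$ on every trajectory.

Conditionally on the past, apply (7) to the steps of the window from $t_n$ onwards, with $v=4^i2^{-n}$ and $y=a+2n+w$. The total failure probability is at most

$$\sum_{w\ge0}\sum_{n\ge1}e^{-a-2n-w}\sum_iP(t_n\le T)\le\frac43\delta\sum_{w\ge0}\sum_{n\ge1}2^ne^{-2n-w}<\delta.$$

Outside this event, for all windows, all $n$ and all $t\ge t_n$,

$$|M_t-M_{t_n-1}|\le\sqrt{(V_t+4^i2^{-n})(2a+2w+6n)}.$$

Consider a window with $V=V_T>0$, and let $n$ be the least integer with $4^i2^{-n}<\zeta^2V$. Split its steps at the times $t_k$, $k\ge n$. The steps from $t_n$ onwards contribute at most $\sqrt{(1+\zeta^2)V(2a+2w+6n)}$. For $k>n$, the steps $t_k\le t<t_{k-1}$ contribute at most $\sqrt{3\cdot4^i2^{-k}(2a+2w+6k)}$. Summing these bounds gives, simultaneously for all $\zeta\in(0,1]$,

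$$M_T^{i,w}\le(1+C\zeta)\sqrt{V\Big(2a+2w+6+6\log_2\frac{4^i}{\zeta^2V}\Big)}.\tag{8}$$

**Step 2: choosing the windows.** The family (8) is invariant under multiplying $\sigma$ and all $D_t$ by a power of two. We may thus assume $\frac12<\|\sigma\|_2\le1$. Let $m_j=2^j\lceil\zeta^2a\rceil$. Use the window $(0,2^{m_0}]$ and the windows $(2^{m_j},2^{2m_j}]$ for $j\ge0$.

In the first window, $V\le\|\sigma\|_2^2$ and $V\log(1/V)\le1$. Since $\sqrt{m_0}\le\zeta\sqrt a+1$, its contribution is at most

$$(1+C\zeta)\sqrt{2a}\,\|\sigma\|_2+C/\zeta.$$

In the window indexed by $j$, use (8) with $1$ in place of $\zeta$. We have $a\le m_j/\zeta^2$. Separating the cases $V\ge e^{-2m_j}$ and $V<e^{-2m_j}$ bounds the contribution by

$$\frac C\zeta\sqrt{m_j}\,\big(\sqrt V+e^{-m_j}\big).$$

The set $\{\sigma>2^{m_j}\}$ has measure at most $4^{-m_j}$, so $\sqrt V\le\Omega(e^{-m_j})$. Integrating $\Omega(e^{-u^2})$ over the disjoint intervals $(\sqrt{m_j/2},\sqrt{m_j})$ shows that $\sum_j\sqrt{m_j}\,\Omega(e^{-m_j})\le C\|\sigma\|_\star$. Therefore

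$$\sum_tD_t\le(1+C\zeta)\sqrt{2a}\,\|\sigma\|_2+\frac C\zeta(1+\|\sigma\|_\star).$$

Finally, use $1\le2\|\sigma\|_\star$ and divide $\zeta$ by a constant. $\square$

### 6.3 Proof of Theorem 5.2

By rearranging and approximating from below, we may assume that $\sigma$ is decreasing and has rational breakpoints. It is then a deterministic elementary control. Lemma 5.1 gives

$$J(\sigma)\ge z_\delta\|\sigma\|_2\ge c\sqrt{\log(1/\delta)}\,\|\sigma\|_2.\tag{9}$$

For $j\ge0$, set

$$m_j=2^{j+3},\qquad h_j=2^{-m_j},\qquad\pi_j=2^{-m_j/4},\qquad v_j=\|\sigma\mathbf 1_{(h_{j+1},h_j]}\|_2.$$

Fix $n$. We claim that $J(\sigma)\ge\sum_{j\le n}z_{\pi_j}v_j$.

Define a control $\tilde\sigma$ that makes successive attempts. Fix $A>\max\sigma/\min\sigma$. Attempt $k\ge1$ runs through the stages $j=n,n-1,\dots,0$, shortest first. In stage $j$, the control is a translate of $A^k\sigma|_{(h_{j+1},h_j]}$. The stage is passed if its stochastic integral exceeds $A^kz_{\pi_j}v_j$, which has probability $\pi_j$. A failed stage starts the next attempt. Once an attempt passes all its stages, the control stays at $\min\sigma$. Restricted to $[0,1]$, this control is elementary.

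By Wald's identity, the expected time to complete a successful attempt is

$$\sum_{j\le n}\frac{h_j-h_{j+1}}{\pi_0\cdots\pi_j}\le\sum_{j\ge0}2^{-m_j/2}<\frac1{15}.$$

So, with probability at least $14/15$, some attempt $k$ succeeds by time $1$. Neither this event nor $k$ depends on $A$.

On this event, $\tilde\sigma\le A^k\min\sigma$ outside the successful attempt. Hence $\tilde\sigma^*\le A^k\sigma$, and $J(\tilde\sigma)\le A^kJ(\sigma)$. The other time intervals carry lower powers of $A$, so

$$\liminf_{A\to\infty}A^{-k}\int_0^1\tilde\sigma\,dB\ge\sum_{j\le n}z_{\pi_j}v_j.$$

If the claim were false, Lemma 5.1 with large $A$ would give $\Delta^\circ(J)>1/2$. This proves the claim.

Now let $n\to\infty$. Since $z_{\pi_j}\ge c\sqrt{m_j}$, we obtain $J(\sigma)\ge c\sum_j\sqrt{m_j}\,v_j$. On the other hand, $\Omega(h_j)\le\sum_{i\ge j}v_i$, so

$$\|\sigma\|_\star\le3\|\sigma\|_2+2\sum_j\sqrt{m_j}\,\Omega(h_j)\le3\|\sigma\|_2+C\sum_j\sqrt{m_j}\,v_j.$$

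Together with (9), this proves the theorem. $\square$

### 6.4 Proof of Lemma 5.2

As in the construction of the Itô integral, every admissible control is a limit in probability, in $L^{\max(p,2)}[0,1]$, of bounded step controls. Their values can be approximated by positive continuous functions of finitely many earlier increments. Thus elementary controls are dense, and the stochastic integrals converge in probability. The inequality defining $F_p$ is strict, so Lemma 5.1 gives the lower bound.

For the upper bound, use (3) to generate each step by drawing a sign $s_t$ and then drawing $\theta_{t+1}$ from $K_{s_t}$. Steps with $\varepsilon_t=0$ need no sign. The enlarged transcript has log-likelihood ratio $\sum_t\varepsilon_ts_t$. Hence the failure level is at most $P(\sum_t\varepsilon_ts_t>\hat\varepsilon)$.

We generate the signs from $B$. At step $t$, hold the control at $\sigma_t$ until the increment of $\int\sigma_t\,dB+\frac12\int\sigma_t^2\,du$ reaches $\pm\varepsilon_t$. Let $s_t$ be the sign reached, and let $d_t\vartheta_t$ be the time taken. The draws from $K_\pm$ use randomness independent of $B$. By conditioning on it, such randomness does not increase $F_p$.

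The variable $\vartheta_t$ is the exit time from $(-1,1)$ of a Brownian motion with drift $\varepsilon_t/2$. By Girsanov's theorem, the law of $(s_t,\vartheta_t)$ has density $e^{\varepsilon_ts/2-\varepsilon_t^2\vartheta/8}$ with respect to the driftless law. This has three consequences.

- Given the past, $s_t$ has the law required by (3) and is independent of $\vartheta_t$.
- The law of $\vartheta_t$ is log-concave. Indeed, the driftless exit time has Laplace transform $1/\cosh\sqrt{2u}$, so it is a sum of independent exponential variables. Exponential tilting preserves log-concavity.
- Optional stopping gives $\mathbb E\vartheta_t=\frac2{\varepsilon_t}\tanh\frac{\varepsilon_t}2\le1$.

Condition on an enlarged transcript with $\sum_t\varepsilon_ts_t>\hat\varepsilon$. The $\vartheta_t$ are then independent. Consider

$$\mathcal T=\sum_td_t\vartheta_t,\qquad Z=\frac12\sum_t\varepsilon_t^2\vartheta_t+\lambda\|\sigma\|_p\Big(1-\frac1p+\frac{\sum_t\sigma_t^pd_t\vartheta_t}{p\|\sigma\|_p^p}\Big).$$

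Both are log-concave, with $\mathbb E\mathcal T\le1$ and $\mathbb EZ\le\hat\varepsilon$. A log-concave variable is at most its mean with probability at least $1/e$ [15]. Decreasing events of independent variables are positively correlated [9]. So $\mathcal T\le1$ and $Z\le\hat\varepsilon$ hold together with conditional probability at least $e^{-2}$.

Call the resulting control $\tilde\sigma$, and set it to zero after time $\mathcal T$. On the event just described, the inequality $y^{1/p}\le1-\frac1p+\frac yp$ gives

$$\int_0^1\tilde\sigma\,dB=\sum_t\varepsilon_ts_t-\frac12\sum_t\varepsilon_t^2\vartheta_t>\lambda\Big(\sum_t\sigma_t^pd_t\vartheta_t\Big)^{1/p}=\lambda\|\tilde\sigma\|_p.$$

Thus $F_p(\lambda)\ge e^{-2}P(\sum_t\varepsilon_ts_t>\hat\varepsilon)$. $\square$

### 6.5 Proof of Theorem 5.4

We will use the identities $2/q=1+\nu$, $q\nu=2-q$ and $2\beta/q=1/p$.

**Lemma 6.1.** The function $u$ exists and is unique. The limit $K_p$ exists and lies in $[\beta^{-\beta},\infty)$. For all $y>0$, we have $e^y/f(y)\le e^{1/\nu}(3+6y)^\beta$.

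*Proof.* The function $w=u^\nu$ must solve $w'=\nu(z^{2/p}-|w|^{2/(q\nu)})$ with $w(0)=0$. This equation is locally Lipschitz in $w$. Its unique solution satisfies $0<w\le z^{1+2/p}$ for $z>0$, and is therefore global.

With $y=z^q/q$, the function $g=f'/f=uz^{1-q}$ satisfies $g(0+)=0$ and

$$g'=g^{2/p}-g^2-\frac g{py},\qquad\text{equivalently}\qquad\frac{(g^\nu)'}\nu=1-g^{2/q}-\frac{g^\nu}{py}.\tag{10}$$

Hence $0<g<1$ and $\nu(1-g^\nu)-1/y\le(g^\nu)'\le1$. The left inequality implies $1-g=\mathcal O(1/y)$. Expanding (10) at $g=1$, the function $h=1-g-\beta/y$ then satisfies $h'=-\frac2qh+\mathcal O(y^{-2})$. So $h=\mathcal O(y^{-2})$. Since $e^y/f(y)=\exp\int_0^y(1-g)$, the limit $K_p$ exists and is finite.

By concavity, $g^{2/p}-g^2\le\frac2q(1-g)$. It follows that $d=g-y/(y+\beta)$ satisfies $d'<-(\frac2q+\frac1{py})d$. As $d(0+)=0$, we get $d\le0$. Thus $1-g\ge\beta/(y+\beta)$, which gives $K_p\ge\beta^{-\beta}$.

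For the last claim, multiply the second equation in (10) by $j(g)=(1-g)/(1-g^{2/q})\le1$:

$$1-g=\frac{j(g)(g^\nu)'}\nu+\frac{j(g)g^\nu}{py}.$$

By substitution, the first term integrates to at most $1/\nu$. In the second, $g^\nu\le y$, and convexity of $g^{2/q}$ gives $j(g)g^\nu\le q/2$. That term is therefore at most $\beta\min\{2,1/y\}$, whose integral is at most $\beta\log(3+6y)$. $\square$

**Step 1: a hitting problem.** From now on, $z$ and $x$ denote real state variables. Given a control and $A_0>0$, put

$$A_t=A_0+\int_0^t\sigma^p,\qquad z_t=A_t^{-1/p}\int_0^t\sigma\,dB,\qquad s_t=A_t^{-1/p}\sigma_t.$$

Then

$$dz=s\,dB-\frac{s^pz}p\,dt,\qquad z_0=0.\tag{11}$$

As $A_0\downarrow0$, the events $\{z_1>\lambda\}$ increase to the event defining $F_p$. Conversely, given $s$, take $\sigma_t=s_t\exp(\frac1p\int_0^ts^p)$ until $z$ hits $\lambda$, and $\sigma_t=0$ afterwards. A hit then implies $\int\sigma\,dB>\lambda\|\sigma\|_p$. So $F_p(\lambda)$ is the supremum, over $s$, of the probability that (11) hits $\lambda$ before time $1$.

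Set

$$x=\frac{z_+^q}q,\qquad X=\frac{\lambda^q}q,\qquad\kappa=\lambda^{2-q},\qquad\omega=\frac{\nu\lambda^2}2.$$

Then $\kappa X=\lambda^2/q=\omega+\lambda^2/2$. While $z>0$, Itô's formula with $a=z^{q-1}s$ gives

$$dx=a\,dB+\Big(\frac{a^2}{2px}-\frac{a^p}p\Big)dt.\tag{12}$$

We optimize drifts by the weighted AM–GM inequality

$$\frac\nu2A+\frac{a^p}pD\ge\frac{a^2}2A^\nu D^{2/p}\qquad(A,D\ge0),\tag{13}$$

which is an equality when $a^pD=A$.

**Step 2: two test functions.** The function $\varphi$ is $C^2$ on $\mathbb R$. It is constant for $z\le0$, and $\varphi''=(zu)^{2/p}\varphi$ for $z>0$. By (11) and (13) with $A=\lambda^2$, the process

$$\varphi(\lambda^\nu z_t)e^{-\omega t}=f(\kappa x_t)e^{-\omega t}\tag{14}$$

is a supermartingale under every control. Therefore $F_p(\lambda)\le e^\omega/f(\lambda^2/q)$. Lemma 6.1 now gives the non-asymptotic bound.

The second function handles the approach to the target. Let $c_q=2^{1-q/2}/\Gamma(q/2)$ and

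$$G(r)=\mathbb P(\chi^2_q>r^2)=c_q\int_r^\infty v^{q-1}e^{-v^2/2}\,dv.$$

Since $1<q<2$, we have $G(r)\le e^{-r^2/2}$. Integration by parts gives

$$G(r)\le c_qr^{q-2}e^{-r^2/2}\le(1+r^{-2})G(r).\tag{15}$$

Our goal is thus to prove $F_p(\lambda)\sim K_p\Psi(\lambda)$, where $\Psi(\lambda)=(\lambda^2/q)^\beta G(\lambda)$.

For $0<x<X$ and remaining time $\tau\in(0,1]$, define

$$r=(q(X-x))^{1/q}\tau^{-\nu/2},\qquad V(x,\tau)=G(r),\qquad k=\Big(\frac{q(X-x)}\tau\Big)^\nu,\qquad\mu=\frac{V_x}V.$$

Differentiation gives

$$V_x=c_q\tau^{-q\nu/2}e^{-r^2/2},\qquad V_{xx}=kV_x,\qquad V_\tau=\frac\nu2k^{1/\nu}V_x.$$

The bounds on $G$ imply $\mu\ge c_q$ and $0\le1-k/\mu\le r^{-2}$.

Let $W=x^{-\gamma}V$ with $\gamma\in[0,1]$, and suppose $\mu x>\gamma$. By (12) and (13), the drift of $W(x_t,1-t)$ is at most $\frac12a^2W\mathcal E$, where

$$\mathcal E=\frac\mu x\Big(\frac1p-2\gamma\Big)+\frac{\gamma(\gamma+1/q)}{x^2}+k\mu\Big[1-\Big(1-\frac\gamma{\mu x}\Big)^{2/p}\Big].$$

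Equality holds for the feedback $a^p=2W_\tau/(\nu W_x)$. For $y\in[0,\frac12]$ we have $0\le1-(1-y)^{2/p}-\frac2py\le y^2$. Hence, whenever $\mu x\ge2$,

$$0\le\mathcal E-\frac\mu x\Big[\frac2q(\beta-\gamma)-\frac{2\gamma}p\Big(1-\frac k\mu\Big)\Big]\le\frac3{x^2}.\tag{16}$$

**Step 3: the upper bound.** Fix $\alpha,\zeta\in(0,\frac12)$. Put $x_1=\alpha X$, $x_0=x_1/2$ and $\gamma=\beta+\zeta$. For large $\lambda$ and $x\ge x_0$, (16) gives $\mathcal E\le-\zeta c_q/x+3/x^2\le0$. So, from $x_1$ at time $t$, the probability of hitting $X$ before $x_0$ and before time $1$ is at most $\alpha^{-\gamma}V(x_1,1-t)$.

At $x_1$ we have $r\ge(1-\alpha)^{1/q}\lambda$. Weighted AM–GM also gives

$$\frac{r^2}2+\omega\tau\ge\frac1qr^q(\lambda^2\tau)^{1-q/2}=\kappa(X-x_1).$$

By (15), it follows that

$$V(x_1,1-t)\le(1-\alpha)^{-\nu}c_q\lambda^{q-2}e^{-\lambda^2/2}\,e^{\kappa x_1-\omega t}.$$

Let $H_1$ be the first visit to $x_1$. Let $H_{j+1}$ be the first visit to $x_1$ after the first visit to $x_0$ following $H_j$. Optional stopping in (14) gives

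$$\mathbb E[e^{-\omega H_j};H_j<1]\le\frac1{f(\kappa x_1)}\Big(\frac{f(\kappa x_0)}{f(\kappa x_1)}\Big)^{j-1}.$$

The ratio in parentheses tends to zero by Lemma 6.1. Any hit of $X$ occurs between some $H_j$ and the next visit to $x_0$. Summing over $j$ and using $\kappa x_1=\alpha\lambda^2/q$, we obtain

$$\limsup_{\lambda\to\infty}\frac{F_p(\lambda)}{\Psi(\lambda)}\le\alpha^{-\zeta}(1-\alpha)^{-\nu}K_p.$$

Let $\zeta\to0$ and then $\alpha\to0$.

**Step 4: the lower bound, leaving the origin.** Fix $\alpha\in(0,\frac12)$, $R>R_0=2\alpha^{-\nu}$ and $\zeta>0$. Define $u_\zeta=\zeta$ on $(-\infty,0]$, and continue it by

$$u_\zeta'+u_\zeta^2=\zeta^2+(z_+u_\zeta)^{2/p}.$$

Put $\varphi_\zeta(z)=\exp\int_0^zu_\zeta$. We have $u_\zeta\ge\zeta$. On $z>0$, the difference $u_\zeta^\nu-u^\nu$ has derivative at most $\zeta^{2/q}$ wherever it is positive. Hence $\limsup_{\zeta\to0}\varphi_\zeta(z)\le\varphi(z)$ for $z>0$.

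Run (11) on $[0,\infty)$ with the bounded, locally Lipschitz feedback

$$s=\min\{1/\zeta,\ (z_+u_\zeta)^{-1/p}\}.$$

Let $H$ be the hitting time of $(qR)^{1/q}$. This feedback satisfies

$$\nu s^{-2}+\frac2ps^{p-2}zu_\zeta\le\zeta^2+(z_+u_\zeta)^{2/p}.$$

So $\varphi_\zeta(z_t)e^{-\nu t/2}$, stopped at $H$, is a bounded submartingale. Consequently,

$$\mathbb Ee^{-\nu H/2}\ge1/\varphi_\zeta\big((qR)^{1/q}\big).\tag{17}$$

By Brownian scaling, $\lambda^{-\nu}z_{\lambda^2t}$ is again a solution of (11), with control $\lambda^{2/p}s_{\lambda^2t}$. It reaches $x_1=R/\kappa$ at time $H/\lambda^2$.

**Step 5: the lower bound, reaching the target.** Put

$$x_0=\frac{R_0}\kappa,\quad x_2=(1-\alpha)X,\quad\gamma=\beta-\alpha^{-2/q}\lambda^{-2},\quad\lambda'=\lambda-\lambda^{-2},\quad X'=\frac{(\lambda')^q}q,$$

and take $\lambda$ large. On $[x_0,x_2]$ we have $r\ge\alpha^{1/q}\lambda$ and $\mu x\ge kx\ge\alpha^\nu R_0=2$. So (16) gives $\mathcal E\ge0$ there. With exponent $0$ in place of $\gamma$, we have $\mathcal E=\mu/(px)\ge0$ everywhere.

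Start at $x_1$ with remaining time $\tau$. Use the equality feedback of $x^{-\gamma}V$ until the first visit to $x_2$, and that of $V$ afterwards. Stop on reaching $x_0$ or $X'$, or when the remaining time falls to a small $\tau_0>0$. Both feedbacks are smooth on the compact regions where they are used, so (12) has a strong solution.

The process equal to $(x_2/x)^\gamma V$ before the switch and to $V$ after it is a bounded submartingale. It is at most $1$ at $X'$, and $V$ increases in both arguments. So the probability of reaching $X'$ is at least

$$(x_2/x_1)^\gamma V(x_1,\tau)-(x_2/x_0)^\gamma\big(V(x_0,\tau)+V(X',\tau_0)\big).$$

The term $V(X',\tau_0)$ vanishes as $\tau_0\to0$.

As $\lambda\to\infty$, uniformly for bounded $H$,

$$\frac{V(R/\kappa,1-H/\lambda^2)}{G(\lambda)}\to e^{R-\nu H/2},\qquad\Big(\frac{x_2}{x_1}\Big)^\gamma\sim\Big(\frac{(1-\alpha)\lambda^2}{qR}\Big)^\beta.$$

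The first limit follows from $r^2=\lambda^2-2R+\nu H+o(1)$. The same limits hold with $R_0,x_0$ in place of $R,x_1$. Restricting to bounded $H$ and then removing the restriction gives

$$\liminf_{\lambda\to\infty}\frac{F_p(\lambda')}{\Psi(\lambda)}\ge(1-\alpha)^\beta\big(R^{-\beta}e^R-R_0^{-\beta}e^{R_0}\big)\,\mathbb Ee^{-\nu H/2}.$$

Insert (17), and let $\zeta\to0$, $R\to\infty$ and $\alpha\to0$ in this order. The lower limit is then at least $K_p$. Since $\Psi(\lambda')\sim\Psi(\lambda)$, the theorem follows. $\square$

## 7 Conclusion

The robustified intensity gives a valid privacy bound for small $\delta$, although the quadratic bound from which it was derived fails for realized gradient norms. Its exponent can be lowered to any number above three, and no further. Among all means, the optimum is $\sqrt{\log(1/\delta)}\,\|\sigma\|_2+\|\sigma\|_\star$, up to a universal factor at every positive profile.

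These results concern the Laplacian noise model, and they do not assert that minibatch noise obeys it. The hard instances are nonconvex, have gradients that grow with $N$, and report large privacy losses. It remains open whether convexity permits a smaller mean, and whether the factor $e^2$ in Lemma 5.2 can be removed.

## References

[1] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. *AISec*, 2024.

[2] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

[3] V. H. de la Peña, M. J. Klass, and T. L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 2004.

[4] C. Dwork, G. N. Rothblum, and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.

[5] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

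[6] A. Fiorenza and G. E. Karadzhov. Grand and small Lebesgue spaces and their analogs. *Zeitschrift für Analysis und ihre Anwendungen*, 2004.

[7] B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and C. Zhang. Private hyperparameter tuning with ex-post guarantee. arXiv preprint, 2025.

[8] B. Ghazi, R. Kumar, P. Manurangsi, and T. Nguyen. Robust and private learning of halfspaces. *AISTATS*, 2021.

[9] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.

[10] F. He, S. Fu, B. Wang, and D. Tao. Robustness, privacy, and generalization of adversarial training. arXiv:2012.13573, 2020.

[11] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 2021.

[12] P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

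[13] M. Lécuyer. Practical privacy filters and odometers with Rényi differential privacy and applications to differentially private deep learning. arXiv:2103.01379, 2021.

[14] K. Ligett, S. Neel, A. Roth, B. Waggoner, and Z. S. Wu. Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM. *NeurIPS*, 2017.

[15] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[16] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 1970.

[17] R. Rogers, A. Roth, J. Ullman, and S. Vadhan. Privacy odometers and filters: Pay-as-you-go composition. *NeurIPS*, 2016.

[18] L. Song, R. Shokri, and P. Mittal. Privacy risks of securing machine learning models against adversarial examples. *CCS*, 2019.

[19] T. Steinke, M. Nasr, et al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. arXiv:2410.06186, 2024.

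[20] A. Thudi, H. Jia, C. Meehan, I. Shumailov, and N. Papernot. Gradients look alike: Sensitivity is often overestimated in DP-SGD. arXiv:2307.00310, 2023.

[21] J. Whitehouse, A. Ramdas, R. Rogers, and Z. S. Wu. Fully adaptive composition in differential privacy. *ICML*, 2023.
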